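\documentclass[leqno,12pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Op}{\mathcal{O}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\LEM}{\mathrm{LEM}}
\newcommand{\val}[1]{\|#1\|}

\begin{document}

\title{Reasoning about intuitionistic truth:\\ the modal logic of Heyting-valued forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewitzka's logics $L4$ and $L5$ are classical modal systems in which $\square\varphi$ says that $\varphi$ is intuitionistically true. We read $\square\varphi$ as ``$\varphi$ holds in every Heyting-valued extension of the universe'', for parameter-free sentences of set theory, and study the principles valid over a model of ZFC. System $L4$ is always sound. System $L5$ is sound exactly if the model satisfies the Maximality Principle. In that case the valid principles are axiomatized by $L5$ together with Visser's schemes, and they are decidable. Over an $\omega$-model of $\omega_1=\omega_1^{\LL}$, by contrast, the valid principles are not recursively enumerable. If ZFC is consistent, then the ZFC-provable principles are undecidable, whereas those of Boolean-valued forcing are known to form the logic S4.2.
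\end{abstract}

\section{Introduction}

In \cite{lew1,lew2}, Lewitzka developed classical modal logics that contain intuitionistic propositional logic IPC in a direct way: for $\square$-free formulas,
\begin{equation*}
\Phi\vdash_{IPC}\varphi\ \Leftrightarrow\ \square\Phi\vdash\square\varphi .
\end{equation*}
Two features separate these logics from normal modal systems. The modal operator distributes over disjunction, and necessitation is withheld from the law of excluded middle. In \cite{lew2} it is argued, from an informal extension of the Brouwer--Heyting--Kolmogorov interpretation, that the S5-style system $L5$ is the adequate logic of intuitionistic truth and that the S4-style system $L4$ is too weak. The completeness theorems given there concern abstract classes of models. One would like to test the thesis against a notion of intuitionistic truth that exists independently of the calculus.

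Set theory supplies such a notion. Every complete Heyting algebra yields a model of intuitionistic set theory IZF, and we let $\square\varphi$ say that $\varphi$ holds in all these models. This is itself a sentence of set theory, so boxes can be nested. Both features of Lewitzka's systems then appear by themselves. Excluded middle is true in the ground model without being necessary, and $\square$ distributes over disjunction because models can be glued.

For Boolean-valued models, this reading of $\square$ is the modal logic of forcing of Hamkins and L\"owe \cite{hamloe}. They proved that its ZFC-provable principles are exactly S4.2, if ZFC is consistent. Hamkins \cite{ham} showed that S5 corresponds to the \emph{Maximality Principle}: if a sentence holds in some forcing extension and in all further ones, then it is true. That principle is consistent relative to ZFC \cite{ham}; see also \cite{stavaa}.

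Let $\Val(M)$ be the set of principles of Heyting-valued forcing valid over a model $M$, and let $\Val(\mathrm{ZFC})$ be the set of those provable in ZFC. Variables always stand for parameter-free sentences. Let $L4V$ and $L5V$ result from $L4$ and $L5$ by adding Visser's rules, written as modal schemes. Our results are the following.

\begin{theorem}\label{A}
Let $M$ be a model of ZFC. Then $L4V\subseteq\Val(M)\subseteq L5V$, and $L5V$ is decidable. Moreover, the following are equivalent: (a) $L5\subseteq\Val(M)$; (b) $M$ satisfies the Maximality Principle; (c) $\Val(M)=L5V$.
\end{theorem}

\begin{theorem}\label{B}
If $M$ is an $\omega$-model of $\mathrm{ZFC}+\omega_1=\omega_1^{\LL}$, where $\LL$ is the constructible universe, then $\Val(M)$ is $\Pi^0_1$-hard and hence not recursively enumerable. If ZFC is consistent, then $\Val(\mathrm{ZFC})$ is undecidable.
\end{theorem}

So for this notion of intuitionistic truth, the step from $L4$ to $L5$ is a forcing axiom. If the axiom holds, there is a simple complete calculus. Over an $\omega$-model of $V=\LL$, there is no complete effective calculus at all.

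Several ideas are borrowed. Gluing as a source of the disjunction property, and the description of the nodes of a tree by its leaves, are familiar from Smory\'nski \cite{smo}. The use of Ghilardi's projective formulas \cite{ghi} follows Visser's treatment of the admissible rules of arithmetic \cite{vis}; for constructive set theories see \cite{iempas}. Buttons come from \cite{hamloe}. Modal operators ranging over toposes have been advocated by I.~Blechschmidt in lectures on the topos-theoretic multiverse, but we know of no earlier result on the axiomatizability of their logic.

Our coding of a grid by colored pairs is of the kind used to show that Medvedev's logic is undecidable \cite{almknu}; see also \cite{paw}. Non-axiomatizability depends there on the frames being finite: Skvortsov's logic, which allows infinite frames, is recursively enumerable. In our setting no finiteness is given, and there need not even be points to be colored. The main new step is a modal scheme, (F5) below, which enforces compactness.

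\section{A set-theoretic model of reasoning}

All constructions take place inside a model $M$ of ZFC, and ``true'' means true in $M$. We use the language of locales. A \emph{locale} $X$ is given by a complete Heyting algebra $\Op(X)$ of \emph{opens}. A \emph{map} $f\colon Y\to X$ is given by a function $f^*\colon\Op(X)\to\Op(Y)$, the \emph{preimage}, which preserves finite meets and all joins. Its right adjoint is $f_*$. We write $Y\preceq X$, and call $Y$ an \emph{extension} of $X$, if there is a map $Y\to X$.

A locale is \emph{nontrivial} if $0\neq1$. An open $U$ is itself a locale, with algebra $[0,U]$, and its \emph{closed complement} is the locale with algebra $[U,1]$. A map $f$ factors through $U$ iff $f^*U=1$, and through the closed complement iff $f^*U=0$. The \emph{sum} of a family of locales is given by the product of their algebras, and each summand is an open of the sum. The regular opens of $X$ form a Boolean locale $X_{\neg\neg}\preceq X$, which is nontrivial if $X$ is.

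Let $\val{\varphi}_X\in\Op(X)$ be the value of the sentence $\varphi$ in the Heyting-valued model $V^X$. We write $X\Vdash\varphi$, and say that $X$ \emph{forces} $\varphi$, if this value is $1$. We use two standard facts; see \cite{gra,fou} and, for internal locales, \cite[C1.6]{joh}.

\begin{itemize}
\item \emph{Locality.} Values commute with the propositional connectives, and $\val{\varphi}_U=\val{\varphi}_X\wedge U$ for every open $U$. The locale with two opens forces exactly the true sentences.
\item \emph{Iteration.} The construction can be carried out in IZF, so that ``$\varphi$ has value $1$ in every Heyting-valued model'' is a sentence $\square\varphi$. Locales of $V^X$ correspond to maps $Y\to X$, and the two-step model is then $V^Y$. Hence, for $U\in\Op(X)$,
\begin{equation}\label{box}
U\le\val{\square\varphi}_X\ \Leftrightarrow\ Y\Vdash\varphi\text{ for all }Y\preceq U .
\end{equation}
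\end{itemize}

Thus $\square\varphi$ is true iff all locales force $\varphi$, and $\Diamond\varphi:=\neg\square\neg\varphi$ is true iff some nontrivial locale forces $\varphi$. These are our counterparts of the actual and the possible proofs of \cite{lew2}. By locality, $\square(\alpha\to\beta)$ is true iff every locale forcing $\alpha$ forces $\beta$. More generally,
\begin{equation}\label{witness}
X\nVdash\square(\alpha\to\beta)\ \Leftrightarrow\ \text{some }W\preceq X\text{ forces }\alpha\text{ but not }\beta .
\end{equation}
Call $\theta$ \emph{persistent} if $f^*\val{\theta}_X\le\val{\theta}_Y$ for all maps $f\colon Y\to X$. Boxed sentences are persistent, and so are conjunctions and disjunctions of persistent sentences. A persistent $\theta$ always has the same value as $\square\theta$.

Let $\LEM$ be the sentence $\forall x(\varnothing\in x\vee\varnothing\notin x)$. It is forced exactly by the Boolean locales. A map between Boolean locales is a complete homomorphism, that is, a restriction to a condition followed by a complete embedding. So among nontrivial Boolean locales, $\preceq$ is the usual relation of forcing extension. The words ``forcing extension'' will always refer to this classical case.

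\begin{definition}
Modal formulas are built from variables by $\bot,\wedge,\vee,\to,\square$. An \emph{instance} of a formula results from substituting parameter-free sentences of set theory for its variables. $\Val(M)$ is the set of formulas all of whose instances are true in $M$, and $\Val(\mathrm{ZFC})$ is the set of formulas all of whose instances are provable in ZFC.
\end{definition}

\section{Axiomatization and soundness}

We recall the axiom schemes of \cite{lew2}.

\medskip
\noindent (INT) substitution instances of theorems of IPC\\
(A1) $\square(\varphi\vee\psi)\to(\square\varphi\vee\square\psi)$\\
(A2) $\square\varphi\to\varphi$\\
(A3) $\square(\varphi\to\psi)\to\square(\square\varphi\to\square\psi)$\\
(A4) $\square\varphi\to\square\square\varphi$\\
(A5) $\neg\square\varphi\to\square\neg\square\varphi$

\medskip
\noindent $L4$ is the closure under Modus Ponens of the axioms (INT) and (A1)--(A4), the formulas $\square\varphi$ with $\varphi$ an axiom, and the formulas $\varphi\vee\neg\varphi$. $L5$ has (A5) as a further axiom scheme. $L4V$ and $L5V$ result from adding, as theorems, \emph{Visser's schemes}
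\begin{equation*}\tag{V}
\square(\eta\to\varphi_{n+1}\vee\varphi_{n+2})\to\bigvee_{j=1}^{n+2}\square(\eta\to\varphi_j),\qquad\text{where }\eta=\bigwedge_{i=1}^n(\varphi_i\to\psi_i).
\end{equation*}

An \emph{$L5$-model} is a Heyting algebra in which $\{1\}$ is a prime filter, together with an ultrafilter. One puts $\square m=1$ if $m=1$, and $\square m=0$ otherwise. A formula is satisfied under an assignment if its value lies in the ultrafilter. $L5$ is strongly sound and complete for these models \cite[Section 3]{lew2}.

\begin{remark}\label{notV}
(V) is not derivable in $L5$. Take the upper sets of a root with three maximal points $a,b,c$ above it. Put $n=1$, $\varphi_1=\{a\}$, $\psi_1=\varnothing$, $\varphi_2=\{b\}$ and $\varphi_3=\{c\}$. Then $\eta=\{b,c\}$, so (V) fails.
\end{remark}

\begin{theorem}[Soundness]\label{sound}
All instances of the axioms of $L4$ are forced by all locales, and $L4V\subseteq\Val(M)$.
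\end{theorem}

\begin{proof}
(INT) holds in every Heyting algebra. (A2)--(A4) follow from \eqref{box}, since $\preceq$ is reflexive and transitive.

(A1): Suppose $X\Vdash\square(\varphi\vee\psi)$. For each $\theta\in\{\varphi,\psi\}$ and each open $U\nleq\val{\square\theta}_X$, choose a map $Y_{\theta,U}\to U$ with $Y_{\theta,U}\nVdash\theta$. These combine to a map $f\colon Y\to X$ on their sum. Define $Z$ by
\begin{equation*}
\Op(Z)=\{(U,W)\in\Op(X)\times\Op(Y)\mid f^*U\le W\}.
\end{equation*}
Finite meets and all joins are computed componentwise. The function $U\mapsto(U,f^*U)$ shows $Z\preceq X$, so $Z\Vdash\varphi\vee\psi$. Since $Y$ is the open $(0,1)$, we can write $\val{\theta}_Z=(U_\theta,\val{\theta}_Y)$, and then $U_\varphi\vee U_\psi=1$. If $U_\theta\nleq\val{\square\theta}_X$, then $Y_{\theta,U_\theta}\le f^*U_\theta\le\val{\theta}_Y$, contrary to the choice of that summand. Hence $X\Vdash\square\varphi\vee\square\psi$.

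So every axiom and its necessitation are true. Excluded middle is true in $M$, and Modus Ponens preserves truth.

(V): Suppose the conclusion is false. For each $j$ choose a locale forcing $\eta$ but not $\varphi_j$, and let $Y$ be their sum. Let $\Op(Z)$ be $\Op(Y)$ with a new top element. No $\val{\varphi_j}_Z$ is the new top, so $Z\nVdash\varphi_{n+1}\vee\varphi_{n+2}$. For $i\le n$ we have $\val{\varphi_i}_Z=\val{\varphi_i}_Y\le\val{\psi_i}_Y\le\val{\psi_i}_Z$, so $Z\Vdash\eta$. Thus the premise is false.
\end{proof}

\begin{theorem}\label{max}
If $M$ satisfies the Maximality Principle, then $L5V\subseteq\Val(M)$. Conversely, if all instances of (A5) are true in $M$, then $M$ satisfies the Maximality Principle.
\end{theorem}

\begin{proof}
Assume the principle, and let a nontrivial $X$ force $\square\varphi$. Then the sentence $\square\varphi$ is forced by $X_{\neg\neg}$ and by all its Boolean extensions, so it is true. Hence $\val{\square\varphi}_X$ is either $1$ for all $X$ or $0$ for all $X$. It follows that all locales force (A5), and we conclude as in Theorem \ref{sound}.

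Conversely, let $B$ be a nontrivial Boolean locale all of whose Boolean extensions force $\varphi$. By \eqref{witness}, $B\Vdash\square(\LEM\to\varphi)$, so $\square\neg\square(\LEM\to\varphi)$ is false. By (A5), $\square(\LEM\to\varphi)$ is true. Hence $\varphi$ is true.
\end{proof}

\section{Completeness under the Maximality Principle}

A $\square$-free formula $\pi$ is \emph{projective} if there is a substitution $\sigma$ with $\vdash_{IPC}\sigma\pi$ and $\pi\vdash_{IPC}\sigma x\leftrightarrow x$ for all variables $x$. We need two results on IPC.

\begin{itemize}
\item (Ghilardi \cite{ghi}) From $\alpha$ one can compute a finite set $\Pi(\alpha)$ of projective formulas, each implying $\alpha$, such that any substitution turning $\alpha$ into a theorem turns some member of $\Pi(\alpha)$ into a theorem.
\item (Iemhoff \cite{iem}) Visser's rules ``from $(\eta\to\varphi_{n+1}\vee\varphi_{n+2})\vee\chi$ infer $\bigvee_j(\eta\to\varphi_j)\vee\chi$'' are admissible in IPC, and every admissible rule is derivable from them over IPC.
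\end{itemize}

\begin{definition}
A \emph{guess} for a modal formula $\Phi$ assigns $\top$ or $\bot$ to each subformula $\square\psi$ of $\Phi$. For a subformula $\varphi$, let $\varphi^\circ$ result from replacing the maximal boxed subformulas of $\varphi$ by their guesses. Let $\alpha$ be the conjunction of the $\psi^\circ$ with $\square\psi$ guessed $\top$, and let $\beta_1,\dots,\beta_m$ be the $\psi^\circ$ with $\square\psi$ guessed $\bot$. A \emph{certificate} against $\Phi$ consists of a guess, a formula $\pi\in\Pi(\alpha)$ with $\pi\nvdash_{IPC}\beta_j$ for all $j$, and a classical valuation $v$ satisfying $\pi\wedge\neg\Phi^\circ$.
\end{definition}

\begin{lemma}\label{cert}
$\Phi\notin L5V$ iff there is a certificate against $\Phi$. Hence $L5V$ is decidable.
\end{lemma}

\begin{proof}
Let $\Phi\notin L5V$. Take an $L5$-model and an assignment satisfying $\neg\Phi$ and all formulas (V). Guess for each $\square\psi$ its actual value. Then $\varphi$ and $\varphi^\circ$ always have the same value. The $\square$-free formulas of value $1$ form a prime theory that contains $\alpha$ and no $\beta_j$. By primeness and (V), it is closed under Visser's rules. So it contains $\bigvee\Pi(\alpha)$, and therefore some $\pi\in\Pi(\alpha)$. The ultrafilter supplies $v$.

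Conversely, take a certificate and a substitution $\sigma$ witnessing that $\pi$ is projective. The Lindenbaum algebra of IPC, with the ultrafilter given by $v$, is an $L5$-model. It validates (V) by admissibility and the disjunction property. The formula $\sigma\alpha$ is a theorem of IPC. No $\sigma\beta_j$ is, since $\pi\vdash_{IPC}\sigma\beta_j\leftrightarrow\beta_j$. By induction, under the assignment $\sigma$ each subformula $\varphi$ has the value $\sigma(\varphi^\circ)$. As $v$ satisfies $\pi\wedge\neg\Phi^\circ$, it falsifies $\sigma(\Phi^\circ)$.

There are only finitely many candidates for a certificate, and each can be checked.
\end{proof}

\begin{theorem}\label{upper}
$\Val(M)\subseteq L5V$ for every model $M$ of ZFC.
\end{theorem}

\begin{proof}
Fix a certificate against $\Phi$, and $\sigma$ as above. Let $K_0$ be the one-node Kripke model with valuation $v$. For $1\le j\le m$ let $K_j$ be a finite tree model whose root satisfies $\pi$ but not $\beta_j$. We take the trees disjoint. By duplicating subtrees, we arrange that every inner node has at least two immediate successors. If $\Lambda(w)$ is the set of leaves above the node $w$, then $w\le w'$ iff $\Lambda(w')\subseteq\Lambda(w)$.

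Let there be $k$ leaves altogether. Assign to the leaves $\ell$, bijectively, sentences $d_\ell$ from the list
\begin{equation*}
2^{\aleph_0}=\aleph_1,\quad\dots,\quad 2^{\aleph_0}=\aleph_{k-1},\quad 2^{\aleph_0}\ge\aleph_k,
\end{equation*}
giving the true one to the leaf of $K_0$. These sentences are pairwise incompatible, and each can be forced over any model of ZFC. Put
\begin{equation*}
\delta_w:=\bigwedge_{\ell\notin\Lambda(w)}\neg d_\ell,\qquad \delta(x):=\bigvee\{\delta_w\mid\text{the variable $x$ holds at }w\},
\end{equation*}
and regard $\delta$ as a substitution. The only true $\delta_w$ belongs to $K_0$, so $\delta(x)$ is true iff $v$ satisfies $x$.

\medskip
\noindent\textbf{Claim}: For $1\le j\le m$, every nontrivial $X$ has an extension that forces $\delta\pi$ but not $\delta\beta_j$.\\
\textit{Proof of the Claim}. Let $B=\Op(X_{\neg\neg})$. For each leaf $\ell$ of $K_j$, choose a complete Boolean algebra $B_\ell$ that forces $d_\ell$ and has $B$ as a complete subalgebra. For inner nodes put $B_w=B$. Let $\Op(Y)$ consist of the tuples $(u_w)_{w\in K_j}$ with $u_w\in B_w$ and $u_w\le u_{w'}$ whenever $w\le w'$. The constant tuples show $Y\preceq X_{\neg\neg}\preceq X$.

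For an upper set $P$ of $K_j$ let $1_P$ be its characteristic tuple. We have $u\wedge1_P\le1_Q$ iff $u$ vanishes on $P\smallsetminus Q$ iff $u\le1_{P\to Q}$. So $P\mapsto1_P$ is an embedding of Heyting algebras.

For a leaf $\ell'$ of $K_j$, the open $1_{\{\ell'\}}$ has algebra $B_{\ell'}$. So the $\ell'$-component of $\val{d_\ell}_Y$ is $1$ if $\ell=\ell'$, and $0$ otherwise. A tuple is $0$ iff it vanishes at all leaves. Hence $\val{\neg d_\ell}_Y$ is the characteristic tuple of $\{w\in K_j\mid\ell\notin\Lambda(w)\}$, and $\val{\delta_w}_Y$ is that of $\{w'\in K_j\mid w\le w'\}$. Therefore, for every $\square$-free $\chi$, the value $\val{\delta\chi}_Y$ is the characteristic tuple of the truth set of $\chi$ in $K_j$. This proves the Claim.

\medskip
Let $\tau(x):=\delta(\sigma x)$. All locales force $\tau\pi$, and hence $\tau\alpha$. A locale forcing $\delta\pi$ forces each $\tau x\leftrightarrow\delta x$. So by the Claim, $\val{\square\tau\beta_j}_X=0$ for all $X$. By induction, $\val{\tau\varphi}_X=\val{\tau(\varphi^\circ)}_X$ for all $X$ and all subformulas $\varphi$ of $\Phi$. Finally, $\delta\pi$ is true, so $\tau x$ is true iff $v$ satisfies $x$. Hence the instance $\tau\Phi$ is false.
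\end{proof}

Theorem \ref{A} follows from Theorems \ref{sound}, \ref{max}, \ref{upper} and Lemma \ref{cert}.

\section{Models with no complete calculus}

We associate with each Turing machine $\mathcal T$ a formula $\Phi_{\mathcal T}$. Over suitable models, it will have a true instance iff $\mathcal T$ uses a bounded part of its tape. First we describe the locales on which the computation is represented.

A finite family of sentences $(p_s)_{s\in\Sigma}$ is \emph{exclusive} if $\square(p_s\to\square\neg p_t)$ is true whenever $s\neq t$. For such a family, and for $I\subseteq\Sigma$, put
\begin{equation*}
n_s:=\square\neg p_s,\qquad N_I:=\bigvee_{s\in I}n_s .
\end{equation*}
An \emph{$s$-region}, or region of sort $s$, is a nontrivial locale forcing $p_s$. A locale is \emph{neutral} if it is nontrivial and forces all $n_s$. An $s$-region has no map to a neutral locale, and none to a $t$-region with $t\ne s$. A nontrivial extension of a neutral locale is neutral. To \emph{shrink} an $s$-region $S$ is to replace it by an $s$-region $S'\preceq S$.

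\begin{definition}
A \emph{cone} $Z$ over a nonempty set $I\subseteq\Sigma$ is given by a neutral locale $C$, the \emph{apex}, by $s$-regions $Y_s$ for $s\in I$, the \emph{branches}, and by functions $g_s\colon\Op(Y_s)\to\Op(C)$ preserving $0$, $1$ and $\wedge$. We regard $Z$ as the locale with
\begin{equation*}
\Op(Z)=\Big\{(c,(y_s))\in\Op(C)\times\prod_{s\in I}\Op(Y_s)\ \Big|\ c\le g_s(y_s)\text{ for all }s\in I\Big\}.
\end{equation*}
A cone $Z'$ over $I$ \emph{refines} $Z$ if there are maps $k\colon C'\to C$ and $h_s\colon Y'_s\to Y_s$ such that $k^*g_s(y)\le g'_s(h_s^*y)$ for all $s\in I$ and $y\in\Op(Y_s)$.
\end{definition}

Finite meets and all joins in $\Op(Z)$ are componentwise. The branches are disjoint opens of $Z$, and $C$ is the closed complement of their join. If $Z'$ refines $Z$, then $Z'\preceq Z$.

\begin{lemma}\label{basic}
Let $Z$ be a cone over $I$.\\
(a) For $s\in I$, the apex component of $\val{n_s}_Z$ is $0$. Hence $Z\nVdash N_I$.\\
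(b) If $h$ maps an $s$-region to $Z$, then $s\in I$ and $h^*Y_s\neq0$. Hence $Z\Vdash n_s$ for $s\notin I$.\\
(c) An open of $Z$ with nonzero apex component is a cone refining $Z$. Deleting some, but not all, branches of $Z$ yields a cone that extends $Z$.
\end{lemma}

\begin{proof}
(a): The $s$-component is $\val{n_s}_{Y_s}=0$, and $g_s(0)=0$.\\
(b): We have $h^*Y_t=0$ for $t\ne s$. If all branches had preimage $0$, then $h$ would factor through $C$. The last assertion follows by \eqref{witness}.\\
(c): For the open $(c,(y_s))$, use the functions $y\mapsto g_s(y)\wedge c$ on $[0,y_s]$. For the deletion of branches, forget the corresponding components.
\end{proof}

The next lemma finds cones over arbitrary locales.

\begin{lemma}\label{extract}
Let $i\colon C\to W$ be a map with $C$ neutral and $i^*\val{n_s}_W=0$ for all $s\in I$. For $s\in I$, let $E_s$ be an open of $W$ that has nonzero preimage under every map from an $s$-region to $W$. Then there are a cone $Z$ over $I$ with apex $C$ and a map $Z\to W$ which restricts to $i$ on $C$ and sends $Y_s$ into $E_s$.
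\end{lemma}

\begin{proof}
Fix $s\in I$. For each open $U\nleq\val{n_s}_W$, some $s$-region maps to $U$, by \eqref{witness}. Passing to the preimage of $E_s$, we get an $s$-region mapping to $U\wedge E_s$. Let $Y_s$ be the sum of these regions, one for each $U$, and let $j_s\colon Y_s\to W$ be the induced map. Then $j_s^*U=0$ implies $U\le\val{n_s}_W$. That is, $(j_s)_*0\le\val{n_s}_W$.

So $g_s:=i^*\circ(j_s)_*$ preserves $0$, and it clearly preserves $1$ and $\wedge$. In particular, $Y_s$ is nontrivial. Since $i^*U\le g_s(j_s^*U)$, the function $U\mapsto(i^*U,(j_s^*U))$ defines the required map.
\end{proof}

\begin{corollary}\label{refine}
Let $Z$ be a cone over $I$ with $|I|\ge2$, and let $\theta$ be persistent. If $Z\nVdash\square(\theta\to N_I)$, then some refinement of $Z$ forces $\theta$.
\end{corollary}

\begin{proof}
Take $f\colon W\to Z$ with $W\Vdash\theta$ and $W\nVdash N_I$. The closed complement $C'$ of $\val{N_I}_W$ is nontrivial. As $|I|\ge2$, each branch forces $N_I$, so $f^*Y_s\le\val{N_I}_W$. Thus $f$ restricts to a map $k\colon C'\to C$, and $C'$ is neutral.

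By Lemma \ref{basic}(b), Lemma \ref{extract} applies with $E_s=f^*Y_s$. We obtain a cone $Z'\preceq W$, which forces $\theta$. The composite $Z'\to Z$ restricts to $k$ and to maps $h_s\colon Y'_s\to Y_s$. Consider the open of $Z$ with apex component $g_s(y)$, with $s$-component $y$, and with all other components $1$. Its preimage is an open of $Z'$, so $k^*g_s(y)\le g_s'(h_s^*y)$.
\end{proof}

We now define the formula. Let $\mathcal T$ be a deterministic Turing machine with tape cells $1,2,\dots$, started at cell $1$ of a blank tape. It never leaves the tape, and after halting it repeats its configuration. An extra cell $0$ always contains the marker $\#$. Let $D(i,j)$ be the content of cell $i$ at time $j$, including the state if the head is there. The possible contents, together with a new symbol $+$, form a finite set of \emph{colors}. From $\mathcal T$ one computes a ternary operation $F$ on colors such that
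\begin{equation}\label{rule}
D(i+1,j+1)=F\big(D(i,j),D(i+1,j),D(i+2,j)\big).
\end{equation}
Call $\mathcal T$ \emph{bounded} if its head visits only finitely many cells.

Consider the directed graph $0\to1\to2\to3\to4\to2$, and let $\lambda(i)$ be the vertex reached from $0$ in $i$ steps. Let $\Sigma_0$ consist of the \emph{column sorts} $\mathsf c_0,\dots,\mathsf c_4$ and the \emph{row sorts} $\mathsf r_0,\dots,\mathsf r_4$, and put $\Sigma=\Sigma_0\cup\{*\}$. For each edge $k\to k'$, write $\mathsf c_k\triangleright\mathsf c_{k'}$ and $\mathsf r_k\triangleright\mathsf r_{k'}$. A \emph{pattern} $\kappa$ assigns a color to each two-element subset of $\Sigma_0$. It is \emph{legal} if
\begin{itemize}
\item $\kappa(\mathsf c_0,\mathsf r_k)=\#$ and $\kappa(\mathsf c_k,\mathsf r_0)=D(k,0)$ for $k\le4$;
\item $\kappa(s',t')=F(\kappa(s,t),\kappa(s',t),\kappa(s'',t))$ whenever $s\triangleright s'\triangleright s''$ are column sorts, $t\triangleright t'$ are row sorts, and $\kappa(s,s')=\kappa(s',s'')=\kappa(t,t')=+$.
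\end{itemize}

\begin{definition}
Take variables $p_s,q_s$ for $s\in\Sigma$, and variables $z^\gamma_{st}$ for colors $\gamma$ and two-element sets $\{s,t\}\subseteq\Sigma_0$. Define $n_s$ and $N_I$ as above, and put
\begin{equation*}
\rho_{st}^\gamma:=\square z_{st}^\gamma,\qquad \mathit{Legal}:=\bigvee_{\kappa\text{ legal}}\ \bigwedge_{\{s,t\}}\rho_{st}^{\kappa(s,t)} .
\end{equation*}
$\Phi_{\mathcal T}$ is the conjunction of all formulas of the following forms.

\medskip
\noindent (F1) $\square(p_s\to n_t)$ for $s\ne t$;\quad $\square(q_s\to p_s)$;\quad $\Diamond q_s$;\quad $\Diamond\bigwedge_{s\in\Sigma}n_s$\\[2pt]
(F2) $\square(\rho_{st}^\gamma\wedge\rho_{st}^{\gamma'}\to n_s\vee n_t)$ for $\gamma\neq\gamma'$\\[2pt]
(F3) $\square\big(\square(\mathit{Legal}\to N_{\Sigma_0})\to N_{\Sigma_0}\big)$\\[2pt]
(F4) $\square\big(\square(\rho^+_{st}\to n_s\vee n_t)\to n_s\vee\square\neg q_t\big)$ for $s\triangleright t$\\[2pt]
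(F5) $\square\big(\square(\rho^\gamma_{st}\to n_s\vee n_t\vee n_*)\to n_*\vee(\rho^\gamma_{st}\to n_s\vee n_t)\big)$
\end{definition}

\begin{theorem}\label{bounded}
For each $\mathcal T$ and each instance of $\Phi_{\mathcal T}$, ZFC proves: if the instance is true, then $\mathcal T$ is bounded.
\end{theorem}

The proof takes four lemmas. We fix a true instance and use the same letters for the variables and for the sentences replacing them. By (F1), the family $(p_s)$ is exclusive, there is a neutral locale $C_0$, and there are $s$-regions $Q_s$ forcing $q_s$.

Let $S$ be an $s$-region and $T$ a $t$-region, where $s,t\in\Sigma_0$ are distinct. The pair $(S,T)$ \emph{admits} the color $\gamma$ if some cone over $\{s,t\}$ with $Y_s\preceq S$ and $Y_t\preceq T$ forces $\rho_{st}^\gamma$.

\begin{lemma}\label{admit}
(a) Given $s$-regions $S_s$ for all $s\in\Sigma_0$, there is a legal pattern $\kappa$ such that each pair $(S_s,S_t)$ admits $\kappa(s,t)$. In particular, every pair admits some color.\\
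(b) If $s\triangleright t$ and $S$ is an $s$-region, then $(S,Q_t)$ admits $+$.
\end{lemma}

\begin{proof}
In both cases let $Z$ be the cone with apex $C_0$ and the given regions as branches, where each $g_s$ sends $1$ to $1$ and everything else to $0$.

(a): $Z\nVdash N_{\Sigma_0}$. By (F3) and Corollary \ref{refine}, some refinement of $Z$ forces $\mathit{Legal}$. In it, the value of one disjunct of $\mathit{Legal}$ has nonzero apex component. Pass to this open and delete all branches but two, using Lemma \ref{basic}(c).

(b): As in Lemma \ref{basic}(a), the value of $\square\neg q_t$ has apex component $0$. So $Z\nVdash n_s\vee\square\neg q_t$. Apply (F4) and Corollary \ref{refine}.
\end{proof}

A \emph{neighborhood} of a cone over $\{s,t\}$ is a pair $(S,T)\in\Op(Y_s)\times\Op(Y_t)$ with $g_s(S)\wedge g_t(T)\neq0$. Then $S$ and $T$ are regions. The following compactness property is the purpose of (F5).

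\begin{lemma}\label{compact}
Let $Z$ be a cone over $\{s,t\}\subseteq\Sigma_0$, with $s\neq t$. If every neighborhood of $Z$ admits $\gamma$, then some refinement of $Z$ forces $\rho_{st}^\gamma$.
\end{lemma}

\begin{proof}
Write $\rho$ for $\rho_{st}^\gamma$, and $C$ for the apex of $Z$. For each neighborhood $(S,T)$, choose a cone $Z_{S,T}$ over $\{s,t\}$ forcing $\rho$, together with maps from its branches to $S$ and $T$. Let $R$ be the sum of these cones. Then $R\Vdash\rho\wedge n_*$ by Lemma \ref{basic}(b).

For arbitrary $S\in\Op(Y_s)$ and $T\in\Op(Y_t)$, let $R_{S,T}\in\Op(R)$ be the join of the summands $Z_{S',T'}$ with $S'\le S$ and $T'\le T$. Define $e\colon\Op(R)\to\Op(C)$ by
\begin{equation*}
e(u):=\bigvee\{g_s(S)\wedge g_t(T)\mid R_{S,T}\le u\}.
\end{equation*}
Clearly $e$ is monotone and $e(1)=1$. It preserves $\wedge$, because $g_s$ and $g_t$ do and $R_{S\wedge S',T\wedge T'}\le R_{S,T}\wedge R_{S',T'}$. Moreover, $e(u)=0$ unless $u$ contains a whole summand. Define a locale $X$ by
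\begin{equation*}
\Op(X)=\{(c,u,w)\in\Op(C)\times\Op(R)\times\Op(Q_*)\mid c\le e(u),\text{ and }c=0\text{ if }w\neq1\}.
\end{equation*}
Finite meets and all joins are again componentwise. $R$ and $Q_*$ are opens of $X$, and $C$ is the closed complement of their join.

The value $\val{n_*}_X$ has third component $0$, so its first component is $0$. The value $\val{\rho\to n_s\vee n_t}_X$ has second component $\val{n_s\vee n_t}_R$. By Lemma \ref{basic}(a) this contains no whole summand, so the first component is again $0$. Hence $X\nVdash n_*\vee(\rho\to n_s\vee n_t)$. By (F5) and \eqref{witness}, there is a map $f\colon W\to X$ with $W\Vdash\rho$ and $W\nVdash n_s\vee n_t\vee n_*$.

The closed complement $C'$ of $\val{n_s\vee n_t\vee n_*}_W$ is nontrivial. Since $R\Vdash n_*$ and $Q_*\Vdash n_s$, the map $f$ restricts to a map $k\colon C'\to C$. So $C'$ is neutral.

Let $G_s\in\Op(X)$ be the join of the $s$-branches of all summands of $R$. Under a map from an $s$-region to $X$, the preimage of $Q_*$ is $0$. The map does not factor through $C$, so some summand of $R$ has nonzero preimage. By Lemma \ref{basic}(b), $G_s$ has nonzero preimage. The same holds for $t$.

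So Lemma \ref{extract} applies with $E_s=f^*G_s$ and $E_t=f^*G_t$. It gives a cone $Z'\preceq W$ over $\{s,t\}$ with apex $C'$, and $Z'\Vdash\rho$. Let $h_s$ be the composite $Y'_s\to G_s\to Y_s$, where the second map comes from the maps chosen at the beginning. Define $h_t$ likewise.

For $S\in\Op(Y_s)$, the triple $(g_s(S),R_{S,1},1)$ is an open of $X$. Its preimage in $Z'$ has apex component $k^*g_s(S)$. Its $s$-component lies below $h_s^*S$, because the $s$-branch of every summand of $R_{S,1}$ is mapped into $S$. Hence $k^*g_s(S)\le g'_s(h_s^*S)$. The same argument works for $t$, so $Z'$ refines $Z$.
\end{proof}

Call a pair of regions \emph{$\gamma$-homogeneous} if it admits no color other than $\gamma$. By Lemma \ref{admit}(a), it then admits $\gamma$, so $\gamma$ is unique. A $\gamma$-homogeneous pair remains so when its members are shrunk.

\begin{lemma}\label{homog}
A cone over $\{s,t\}$ forcing $\rho_{st}^\gamma$ has a $\gamma$-homogeneous neighborhood. Hence a pair admitting $\gamma$ can be shrunk to a $\gamma$-homogeneous pair.
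\end{lemma}

\begin{proof}
Let $\gamma'\neq\gamma$. If all neighborhoods admitted $\gamma'$, then Lemma \ref{compact} would give a refinement forcing both $\rho_{st}^\gamma$ and $\rho_{st}^{\gamma'}$. By (F2) it would force $n_s\vee n_t$, contradicting Lemma \ref{basic}(a). So some neighborhood $(S,T)$ does not admit $\gamma'$.

The open $(g_s(S)\wedge g_t(T),S,T)$ is again a cone forcing $\rho_{st}^\gamma$. Its neighborhoods are neighborhoods of the original cone, and none of them admits $\gamma'$. Repeat the argument for each of the finitely many remaining colors other than $\gamma$.
\end{proof}

A \emph{column chain} is a sequence $S_0,\dots,S_i$ in which $S_k$ is a region of sort $\mathsf c_{\lambda(k)}$ and consecutive members form $+$-homogeneous pairs. Its last member is called an \emph{$i$-column}. \emph{Row chains} and \emph{$j$-rows} are defined in the same way from the row sorts. Shrinking members of a chain yields a chain. By Lemmas \ref{admit}(b) and \ref{homog}, every chain can be prolonged after shrinking its last member. So $i$-columns and $j$-rows exist for all $i$ and $j$.

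\begin{lemma}\label{grid}
If $S$ is an $i$-column, $T$ is a $j$-row and $(S,T)$ is $\gamma$-homogeneous, then $\gamma=D(i,j)$.
\end{lemma}

\begin{proof}
Let $n=i+j+4$. After shrinking, we may prolong the two chains to $S_0,\dots,S_n$ and $T_0,\dots,T_n$. By finitely many further shrinkings (Lemmas \ref{admit}(a) and \ref{homog}), every two members of distinct sorts become homogeneous. Let $D'(k,l)$ be the color of $(S_k,T_l)$. Then $D'(i,j)=\gamma$.

All ten sorts occur in the chains. So any selection of members of distinct sorts can be completed to a selection with one member of each sort. By Lemma \ref{admit}(a) and homogeneity, the colors of such a selection form a legal pattern. Hence $D'(0,l)=\#$ and $D'(k,0)=D(\lambda(k),0)=D(k,0)$. The five regions $S_k,S_{k+1},S_{k+2},T_l,T_{l+1}$ have distinct sorts, so $D'$ also obeys \eqref{rule}. By induction on $l$, we get $D'(k,l)=D(k,l)$ whenever $k+l\le n$.
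\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Suppose $\mathcal T$ is unbounded. Choose distinct cells $i_n$ and times $j_n$, for $n\in\omega$, such that the head is at $i_n$ at time $j_n$. Passing to a subsequence, we may assume that the color $\gamma=D(i_n,j_n)$ and the sorts $s=\mathsf c_{\lambda(i_n)}$ and $t=\mathsf r_{\lambda(j_n)}$ do not depend on $n$. Since there is only one head,
\begin{equation}\label{off}
D(i_n,j_m)\neq\gamma\quad\text{for }n\neq m .
\end{equation}
Choose an $i_n$-column $S_n$ and a $j_n$-row $T_n$ that form a homogeneous pair. By Lemma \ref{grid}, its color is $\gamma$.

Let $Z$ be the cone with apex $C_0$ whose branches are the sum of the $S_n$ and the sum of the $T_n$. Its functions $g_s,g_t$ send an open to $1$ if it contains all but finitely many summands, and to $0$ otherwise. Every neighborhood of $Z$ contains some $(S_n,T_n)$ and therefore admits $\gamma$. By Lemmas \ref{compact} and \ref{homog}, some refinement $Z'$ of $Z$ has a $\gamma$-homogeneous neighborhood $(S,T)$.

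We have $S\wedge h_s^*S_n\neq0$ for infinitely many $n$. Otherwise $S\wedge h_s^*y=0$ for some $y$ with $g_s(y)=1$. Then $g_s'(h_s^*y)=1$, and so $g_s'(S)=g_s'(0)=0$, which is impossible for a neighborhood. The same holds for $T$.

So there are $n\neq m$ such that $S\wedge h_s^*S_n$ and $T\wedge h_t^*T_m$ are nontrivial. The first is an $i_n$-column, the second is a $j_m$-row, and together they are $\gamma$-homogeneous. Lemma \ref{grid} yields $D(i_n,j_m)=\gamma$, contradicting \eqref{off}.
\end{proof}

For the converse we need buttons \cite{hamloe}. Finitely many sentences are \emph{independent buttons} if they are all false and the following holds in every forcing extension: those which are true remain true in all further forcing extensions, and any subset of the false ones can be made true by forcing while the others remain false. We say that $M$ \emph{has enough buttons} if it has $k$ independent buttons for every natural number $k$.

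\begin{lemma}\label{buttons}
Every model of $\mathrm{ZFC}+V=\LL$ and every $\omega$-model of $\mathrm{ZFC}+\omega_1=\omega_1^{\LL}$ has enough buttons.
\end{lemma}

\begin{proof}
We first find $k$ disjoint stationary subsets of $\omega_1$, each definable in $\LL$ without parameters. If $V=\LL$, take the $\LL$-least $k$-tuple of disjoint stationary sets.

In the second case, let $f$ be the $\LL$-least injection of $\omega_1^{\LL}$ into $2^\omega$. For a finite binary string $w$, put $H_w=\{\xi\mid w\subseteq f(\xi)\}$. Suppose that for each length, fewer than $k$ of these sets are stationary. The union of the countably many nonstationary $H_w$ is nonstationary, and outside it $f$ takes fewer than $k$ values. This contradicts injectivity. So $k$ strings of the same length give stationary sets. In an $\omega$-model these strings are standard, hence definable.

For each of the $k$ sets $H$, take the sentence ``$\omega_1^{\LL}$ is countable or $H$ is nonstationary''. It is false, and once true it remains true. Collapsing $\omega_1$ makes all these sentences true. To keep exactly a given nonempty selection of the false ones false, shoot a club through the union of their sets. This forcing preserves $\omega_1$ and the stationarity of every stationary subset of that union \cite{bhk}.
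\end{proof}

\begin{theorem}\label{realize}
If $M$ has enough buttons and $\mathcal T$ is bounded, then some instance of $\Phi_{\mathcal T}$ is true in $M$.
\end{theorem}

\begin{proof}
A bounded computation is eventually periodic. So there are $m\ge2$ and a positive multiple $d$ of $3$ such that $D(i+d,j)=D(i,j)$ whenever $i\ge m$, and $D(i,j+d)=D(i,j)$ whenever $j\ge m$.

Let $A$ consist of an element $*$ of sort $*$ and two copies of $\{0,\dots,m+d-1\}$. In the first copy $i$ has sort $\mathsf c_{\lambda(i)}$, and in the second it has sort $\mathsf r_{\lambda(i)}$. Let $A_s$ be the nonempty set of elements of sort $s$. Within each copy, the successor of $m+d-1$ is $m$, and that of any other $i$ is $i+1$.

We color the pairs from the two copies. If $i$ is in the first copy and $j$ in the second, put $\chi(i,j)=D(i,j)$. Within one copy, a pair has color $+$ if one member is the successor of the other, and color $\#$ otherwise. If $s\triangleright t$ and $a\in A_s$, then the successor of $a$ is the unique $b\in A_t$ with $\chi(a,b)=+$. By periodicity and \eqref{rule}, every selection of one element from each $A_s$, $s\in\Sigma_0$, carries a legal pattern.

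Take independent buttons $b_a$, $a\in A$. For $P\subseteq A$ put
\begin{equation*}
\varepsilon_P:=\LEM\wedge\bigwedge_{a\in P}\neg b_a\wedge\bigwedge_{a\notin P}b_a,\qquad \nu_a:=\square\neg\varepsilon_{\{a\}} .
\end{equation*}
The sentence $\varepsilon_A$ is true. By independence, if a nontrivial $X$ forces $\varepsilon_P$, then
\begin{equation}\label{push}
\text{some nontrivial }Y\preceq X\text{ forces }\varepsilon_{P'}\ \Leftrightarrow\ P'\subseteq P .
\end{equation}
So the family $(\varepsilon_{\{a\}})_{a\in A}$ is exclusive. In this proof, cones and neutral locales refer to this family. Every nontrivial locale has a neutral extension: pass to the regular opens, then to a nonzero open forcing some $\varepsilon_P$, and then to a nontrivial extension forcing $\varepsilon_\varnothing$.

The instance is given by
\begin{equation*}
p_s:=\bigvee_{\varnothing\ne P\subseteq A_s}\varepsilon_P,\qquad q_s:=\varepsilon_{A_s},\qquad z_{st}^\gamma:=\bigwedge_{\substack{a\in A_s,\ b\in A_t\\ \chi(a,b)\neq\gamma}}(\nu_a\vee\nu_b).
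\end{equation*}
By \eqref{push}, all locales force $n_s\leftrightarrow\bigwedge_{a\in A_s}\nu_a$, and they force $\nu_a\to\square\neg q_s$ for $a\in A_s$. They also force $\rho_{st}^\gamma\leftrightarrow z_{st}^\gamma$, since $z_{st}^\gamma$ is persistent. (F1) follows from \eqref{push} as well.

For a prime filter $x$ of $\Op(X)$, let $\operatorname{supp}(x)=\{a\in A\mid\val{\nu_a}_X\notin x\}$. Then $\val{n_s}_X\notin x$ iff $\operatorname{supp}(x)$ meets $A_s$. Also, $\val{\rho_{st}^\gamma}_X\in x$ iff all pairs from $A_s\times A_t$ within $\operatorname{supp}(x)$ have color $\gamma$. By the prime filter theorem, this gives (F2).

\medskip
\noindent\textbf{Claim}: Let the nonempty set $P\subseteq\operatorname{supp}(x)$ consist of elements of distinct sorts, and let $I$ be the set of these sorts. Then there is $W\preceq X$ such that $W\nVdash N_I$, and $W\Vdash\rho_{st}^{\chi(a,b)}$ for all distinct $a,b\in P$ of sorts $s,t\in\Sigma_0$.\\
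\textit{Proof of the Claim}. The open $\val{\bigvee_{a\in P}\nu_a}_X$ is not in $x$. So its closed complement is nontrivial and has a neutral extension. Lemma \ref{extract}, with all $E_a=1$, gives a cone $W\preceq X$ over $P$. By Lemma \ref{basic}(a), $W$ does not force $\bigvee_{a\in P}\nu_a$, so it does not force $N_I$. By Lemma \ref{basic}(b), it forces $\nu_c$ for all $c\notin P$. Every pair in $A_s\times A_t$ other than $(a,b)$ has a member outside $P$. This proves the Claim.

\medskip
Each of (F3)--(F5) has the form $\square(\square(\theta\to N_I)\to\alpha)$. By \eqref{witness}, it suffices to take $X\nVdash\alpha$ and to find $W\preceq X$ that forces $\theta$ but not $N_I$. Choose a prime filter $x$ omitting $\val{\alpha}_X$, and apply the Claim to the following set $P$.

(F3): $\operatorname{supp}(x)$ meets each $A_s$ with $s\in\Sigma_0$. Let $P$ consist of one element from each intersection. Its pattern is legal.

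(F4): $\operatorname{supp}(x)$ contains some $a\in A_s$ and all of $A_t$. Let $P$ consist of $a$ and its successor.

(F5): We have $*\in\operatorname{supp}(x)$. As $x$ omits $\val{\rho_{st}^\gamma\to n_s\vee n_t}_X$, some prime filter $y\supseteq x$ contains $\val{\rho_{st}^\gamma}_X$ and omits $\val{n_s\vee n_t}_X$. So there are $a\in A_s$ and $b\in A_t$ in $\operatorname{supp}(y)\subseteq\operatorname{supp}(x)$ with $\chi(a,b)=\gamma$. Let $P=\{a,b,*\}$.
\end{proof}

\begin{corollary}[Non-axiomatizability]\label{main}
Let $M$ be an $\omega$-model of ZFC with enough buttons. Then $\neg\Phi_{\mathcal T}\in\Val(M)$ iff $\mathcal T$ is unbounded. Hence $\Val(M)$ is $\Pi^0_1$-hard.
\end{corollary}

\begin{proof}
Boundedness is absolute for $\omega$-models, so the equivalence follows from Theorems \ref{bounded} and \ref{realize}. A machine that also writes a count of its steps on the tape is unbounded iff it does not halt.
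\end{proof}

\begin{corollary}[Undecidability]\label{undec}
If ZFC is consistent, then $\Val(\mathrm{ZFC})$ is undecidable.
\end{corollary}

\begin{proof}
Let $J_0,J_1$ be disjoint, recursively inseparable, recursively enumerable sets. Let $\mathcal T_e$ search for $e$ in both. It halts if it finds $e$ in $J_0$, and it moves right forever if it finds $e$ in $J_1$.

If $e\in J_1$, then ZFC proves that $\mathcal T_e$ is unbounded, so $\neg\Phi_{\mathcal T_e}\in\Val(\mathrm{ZFC})$ by Theorem \ref{bounded}. If $e\in J_0$, then Lemma \ref{buttons} and Theorem \ref{realize} give an instance of $\Phi_{\mathcal T_e}$ that is true in a model of $\mathrm{ZFC}+V=\LL$, so $\neg\Phi_{\mathcal T_e}\notin\Val(\mathrm{ZFC})$. A decision procedure would therefore separate $J_0$ from $J_1$.
\end{proof}

Theorem \ref{B} follows from Lemma \ref{buttons} and Corollaries \ref{main} and \ref{undec}.

\section{Final remarks}

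Heyting-valued forcing supports the design of Lewitzka's systems up to $L4$ over every model of ZFC. It supports $L5$ exactly under the Maximality Principle. Even then $L5$ is incomplete, by Remark \ref{notV}, and what it lacks is precisely Visser's schemes.

Classical forcing is definable in our language: $K\varphi:=\square(\LEM\to\varphi)$ is true iff $\varphi$ holds in all forcing extensions. By \eqref{box}, all locales force $K(\varphi\to\psi)\to(K\varphi\to K\psi)$ and $\square\varphi\to\square K\varphi$. So the operator of Hamkins and L\"owe is a belief operator in the sense of the system $EL4^-$ of \cite{lew2}.

Our results do not determine $\Val(M)$ when $M$ violates the Maximality Principle but does not have enough buttons. We leave open whether, for an $\omega$-model $M$, recursive enumerability of $\Val(M)$ already implies the Maximality Principle. The exact complexity of the sets in Theorem \ref{B} also remains open.

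\begin{thebibliography}{99}

\bibitem{almknu} R. N. Almeida and S. B. Knudstorp, \emph{Medvedev logic is undecidable}, arXiv:2609.13359, 2026.

\bibitem{bhk} J. E. Baumgartner, L. A. Harrington and E. M. Kleinberg, \emph{Adding a closed unbounded set}, Journal of Symbolic Logic 41, 1976.

\bibitem{fou} M. P. Fourman, \emph{Sheaf models for set theory}, Journal of Pure and Applied Algebra 19, 1980.

\bibitem{ghi} S. Ghilardi, \emph{Unification in intuitionistic logic}, Journal of Symbolic Logic 64, 1999.

\bibitem{gra} R. J. Grayson, \emph{Heyting-valued models for intuitionistic set theory}, in: Applications of Sheaves, Lecture Notes in Mathematics 753, Springer, 1979.

\bibitem{ham} J. D. Hamkins, \emph{A simple maximality principle}, Journal of Symbolic Logic 68, 2003.

\bibitem{hamloe} J. D. Hamkins and B. L\"owe, \emph{The modal logic of forcing}, Transactions of the American Mathematical Society 360, 2008.

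\bibitem{iem} R. Iemhoff, \emph{On the admissible rules of intuitionistic propositional logic}, Journal of Symbolic Logic 66, 2001.

\bibitem{iempas} R. Iemhoff and R. Passmann, \emph{Logics and admissible rules of constructive set theories}, Philosophical Transactions of the Royal Society A 381, 2023.

\bibitem{joh} P. T. Johnstone, \emph{Sketches of an Elephant: A Topos Theory Compendium}, Oxford University Press, 2002.

\bibitem{lew1} S. Lewitzka, \emph{A modal logic amalgam of classical and intuitionistic propositional logic}, arXiv:1306.2068.

\bibitem{lew2} S. Lewitzka, \emph{Reasoning about proof and knowledge}, arXiv:1709.06672.

\bibitem{paw} P. Pawlowski, \emph{Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed?}, arXiv:2609.11576, 2026.

\bibitem{smo} C. Smory\'nski, \emph{Applications of Kripke models}, in: A. S. Troelstra (ed.), Metamathematical Investigation of Intuitionistic Arithmetic and Analysis, Lecture Notes in Mathematics 344, Springer, 1973.

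\bibitem{stavaa} J. Stavi and J. V\"a\"an\"anen, \emph{Reflection principles for the continuum}, in: Logic and Algebra, Contemporary Mathematics 302, 2002.

\bibitem{vis} A. Visser, \emph{Rules and arithmetics}, Notre Dame Journal of Formal Logic 40, 1999.

\end{thebibliography}

\end{document}
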